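# Polynomial Weight Scaling Suffices for Finding Sparse Representations with Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf and Rao showed that sparse Bayesian learning (SBL) finds the maximally sparse representation of a signal, for any $N\times M$ dictionary in general position, if the nonzero weights decay fast enough. Their scaling constants are unspecified and are chosen to remove every bad local minimum. We prove that the EM algorithm for SBL needs only a ratio of $(M\kappa)^{-C}$ between consecutive weights, where $C$ is absolute and $\kappa$ is a condition number that ignores nearly square submatrices. The algorithm then converges linearly, at a rate that depends only on $M$. We also prove that $\kappa$ is polynomial after a small random perturbation of an arbitrary dictionary with $M\ge1.01N$. Inverse-polynomial scaling therefore suffices for such dictionaries, however coherent, with up to $N-1$ nonzero weights. Finally, we examine the worst case, showing that polynomial dependence on $\kappa$ is necessary and that the guarantee applies even when other initializations lead to a wrong representation.

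## 1 Introduction

Let $\Phi\in\mathbb R^{N\times M}$, with $M>N$, be a dictionary of rank $N$ whose columns (atoms) $\phi_j$ have unit norm. A maximally sparse representation of a signal $t$ solves

$$\min_w\|w\|_0\quad\text{s.t. } t=\Phi w. \tag{1}$$

Since exhaustive search is impractical, one usually turns to Basis Pursuit (BP), Orthogonal Matching Pursuit (OMP), or a Bayesian method. SBL [1] assigns each weight a Gaussian prior of variance $\gamma_j$. In the noiseless limit it minimizes

$$\mathcal L(\gamma)=\log\det\Sigma+t^T\Sigma^{-1}t,\qquad \Sigma=\Phi\Gamma\Phi^T,\quad \Gamma=\operatorname{diag}(\gamma), \tag{2}$$

using the EM iteration

$$\hat w=\Gamma\Phi^T\Sigma^{-1}t,\qquad \gamma_j^+=\hat w_j^2+\gamma_j-\gamma_j^2\,\phi_j^T\Sigma^{-1}\phi_j. \tag{3}$$

A dictionary has the unique representation property (URP) if any $N$ atoms are independent. Write $w_{(i)}$ for the $i$-th largest weight magnitude. Wipf and Rao [2] showed that each URP dictionary has constants $\nu_i>0$ such that SBL recovers every $w$ with $\|w\|_0<N$ and $w_{(i+1)}\le\nu_iw_{(i)}$. They also showed that BP and OMP admit no such statement. Their argument makes the cost unimodal and gives neither values for the $\nu_i$ nor a convergence rate. The result reappears in a broader framework in [3], again with unspecified constants.

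Other work on SBL addresses different questions. A reweighted $\ell_1$ implementation never does worse than BP [4]. Coordinate ascent is related to stepwise regression, which has guarantees under incoherence [5]. Stationary points for i.i.d. Gaussian dictionaries are studied in [6]. Outside SBL, decay relaxes the coherence conditions for greedy methods [7], and orthogonal least squares, unlike OMP, can reach any support given suitable weights [8].

We ask how much scaling the iteration (3) itself requires on a general dictionary. By following its trajectory, we obtain a polynomial answer that does not require the cost to be unimodal.

## 2 Equivalence Conditions with Polynomial Constants

Let $t=\Phi w$, and label the atoms so that $|w_1|\ge|w_2|\ge\cdots$. Fix $1\le D<N$. For $0\le r\le D$, let $\Psi_r$ consist of $\phi_{r+1},\dots,\phi_M$ projected onto the orthogonal complement of $\phi_1,\dots,\phi_r$. In orthonormal coordinates this is an $n\times m$ matrix, where

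$$n=N-r,\qquad m=M-r,\qquad d=M-N,\qquad s=\Big\lfloor \frac n{100}\Big(\frac dm\Big)^2\Big\rfloor. \tag{4}$$

**Definition.** Let $\kappa\ge1$ be the least number such that the following matrices have smallest singular value at least $1/\kappa$:

- the matrix $[\phi_1,\dots,\phi_D]$;
- for each $r\le D$, every $n\times(n-s)$ and every $n\times(n+s)$ submatrix of $\Psi_r$.

Thus $\kappa$ depends on $w$ only through the ordered positions of its $D$ largest entries. The natural quantitative form of the URP is $\kappa_0=\max_{|J|=N}\|\Phi_J^{-1}\|$. We always have $\kappa\le\kappa_0$, because the inverse of a square submatrix of $\Psi_r$ is, after a rotation, a block of some $\Phi_J^{-1}$. So $\kappa$ is finite for every URP dictionary. Because of the slack $s$, it can also be finite without the URP.

**Result 1.** There is an absolute constant $C$ with the following property. Suppose that $\kappa<\infty$ and

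$$w_{(i+1)}\le(M\kappa)^{-C}\,w_{(i)},\qquad i=1,\dots,D. \tag{5}$$

Let $\hat w^k$ be the iterates of (3) started from $\Gamma=B^2I$, for any $B\ge w_{(1)}$.

(i) If $\|w\|_0=D$, then for every $k\ge0$,
$$\|\hat w^k-w\|_\infty\le (M\kappa)^C\,B\,e^{-k/(CM)}.$$

(ii) In that case $w$ is the unique solution of (1) whenever $D+1\le0.99N$. For larger $D$, this holds for all weights on the given support outside a finite union of proper subspaces.

(iii) If $\|w\|_0>D$, then some $k\le CM\log(B/w_{(D+1)})$ satisfies
$$\|\hat w^k-w\|_\infty\le(M\kappa)^{C/2}\,w_{(D+1)}.$$

The initialization is the one in [2] once $t$ is scaled so that $w_{(1)}\le1$. Overestimating $B$ costs only logarithmically in time. Part (iii) with $D=N-1$ says that SBL locates the $N-1$ largest weights even of a fully dense vector.

All proofs are deferred to Section 4. The idea is that the variances of the atoms not yet selected fall together, repeatedly returning to within a polynomial factor of one another. As their common level passes $w_i^2$, the variance $\gamma_i$ stays behind, and the process repeats in one fewer dimension.

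It remains to see how large $\kappa$ typically is. We use the smoothed model of Spielman and Teng [9].

**Result 2.** Let $M\ge1.01N$ and $\rho,\eta\in(0,1)$. Let $\Phi_0$ be any matrix with columns of norm at most one. Form $\Phi$ by normalizing the columns of $\Phi_0+\rho\,\Xi$, where $\Xi$ has i.i.d. standard normal entries. For any fixed ordered support of size $D<N$, with probability at least $1-\eta$,

$$\kappa\le\big(M/(\rho\eta)\big)^{C_1},$$

where $C_1$ is absolute. With the same probability, this bound holds simultaneously for all ordered supports of size at most $0.99N$.

**Corollary 1.** In this model, the conclusions of Result 1 hold with probability at least $1-\eta$ when the ratio in (5) is replaced by $\nu=(\rho\eta/M)^{C_2}$, for an absolute $C_2$. This covers any fixed $w$ with up to $N-1$ nonzeros, and it holds uniformly over all $w$ with up to $0.99N$ nonzeros.

This scaling constant does not depend on $\Phi_0$, which may have repeated atoms or even rank one.

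Wipf and Rao also considered the approximate Jeffreys prior $J(a)$, with density proportional to $1/x$ on $[a,1/a]$. They showed that the probability of success tends to one as $a\to0$. We can now give a rate.

**Corollary 2.** In the model of Result 2, let $w$ have a fixed support of size $D<N$, with magnitudes drawn i.i.d. from $J(a)$ independently of $\Xi$. Take $B=1/a$. Then (3) converges to $w$, and $w$ uniquely solves (1), except with probability at most

$$\eta+C_2D^2\,\frac{\log(M/(\rho\eta))}{\log(1/a)}.$$

## 3 Worst-Case Dictionaries and Initializations

We first show that polynomial dependence on $\kappa$ is necessary. For small $\epsilon>0$, let

$$\Phi=\begin{bmatrix}\sqrt{1-\epsilon^2}&0&\sqrt{1-\epsilon^2}&0\\ \epsilon&-1&0&0\\0&0&\epsilon&-1\end{bmatrix}.$$

Every maximal minor has magnitude at least $\epsilon\sqrt{1-\epsilon^2}$, so $\kappa\le\kappa_0=O(1/\epsilon)$. Yet $\phi_1+\epsilon\phi_2=\phi_3+\epsilon\phi_4$, and no algorithm recovers both representations. Hence the ratio in (5) cannot in general exceed order $1/\kappa$.

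Next consider an arbitrary initialization. Here a guarantee is available with $\kappa_0$ in place of $\kappa$. It supplies explicit constants for Corollary 1 of [2] at every scale of $t$.

**Result 3.** Suppose that $\Phi$ has the URP, $1\le\|w\|_0<N$, and $w_{(i+1)}\le w_{(i)}/(3N\kappa_0)$ for all $i$. Then $w$ uniquely solves (1), and (3) converges to $w$ from every positive $\gamma$.

No function of $M$ and $\kappa$ can replace $\kappa_0$ in Result 3. To see this, take $N\ge1000$, $M=2N$ and $D=2$, so that $s\ge1$ for $r\le2$. Choose generic unit vectors $\phi_2,\dots,\phi_M$, and a generic unit vector $t$ in the span of $\phi_3,\dots,\phi_{N+1}$. Put

$$\phi_1=\frac{t-\epsilon\phi_2}{\|t-\epsilon\phi_2\|},\qquad\text{so that}\qquad t=\|t-\epsilon\phi_2\|\,\phi_1+\epsilon\phi_2.$$

At $\epsilon=0$ exactly one set of $N$ atoms is dependent. All smaller sets are independent and all larger sets span, so $\kappa$ is finite. By continuity it stays bounded as $\epsilon\to0$. For small $\epsilon>0$ the URP holds, and Result 1 shows that SBL finds the two-atom representation.

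However, $t$ also has a representation $v$ on the atoms $3,\dots,N+1$. Start from $\gamma_j=v_j^2$ on these atoms and a sufficiently small common value elsewhere. Then (3) converges to $v$, by the remark at the end of Section 4.4. Thus Result 1 cannot be obtained by ruling out all wrong attractors.

## 4 Proofs

Set $X=(M\kappa)^{c_0}$ and $\ell=\log X$. Since $M\ge3$, we can choose the absolute constant $c_0$ so that

$$X\ge100M^2\kappa^2\qquad\text{and}\qquad X\ge10^8M\ell.$$

### 4.1 One EM step

Let $Q$ be the orthogonal projector onto $\Gamma^{-1/2}\ker\Phi$, and let $x=\Gamma^{-1/2}w$. Then $\Gamma^{-1/2}\hat w=(I-Q)x$ and $t^T\Sigma^{-1}t=\|(I-Q)x\|^2$. The update is $\gamma_j^+=P_j+\hat w_j^2$, where

$$P_j=\gamma_jQ_{jj}=\max\Big\{z_j^2:\ \Phi z=0,\ \sum_i z_i^2/\gamma_i\le1\Big\}.$$

When $\kappa<\infty$, any $M-1$ atoms span $\mathbb R^N$. Hence $P_j>0$ and the iterates stay positive. Write

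$$R_j=\gamma_j^+/\gamma_j=Q_{jj}+((I-Q)x)_j^2.$$

Since $(Qx)_j^2\le Q_{jj}\|x\|^2$,

$$\Big(\sqrt{\gamma_j^+}-|w_j|\Big)^2\le P_j+(\hat w_j-w_j)^2\le(1+\|x\|^2)P_j. \tag{6}$$

Let the columns of $Z$ be a basis of $\ker\Phi$. Jacobi's complementary minor identity gives

$$\det\Sigma=\text{const}\cdot\det\Gamma\cdot\det(Z^T\Gamma^{-1}Z). \tag{7}$$

Also $t^T\Sigma^{-1}t=\min_{\Phi v=t}\sum_j v_j^2/\gamma_j$. Therefore $\mathcal L-\sum_j\log\gamma_j$ is concave in the variables $1/\gamma_j$, with gradient $\gamma^+$. Its tangent bound is the usual EM descent inequality

$$\mathcal L(\gamma^+)-\mathcal L(\gamma)\le\sum_j(1-R_j+\log R_j), \tag{8}$$

in which every summand is nonpositive.

### 4.2 The projected dictionary

Fix $r\le D$, and write $\Psi=\Psi_r$, $A=\{1,\dots,r\}$ and $\mathcal I=\{r+1,\dots,M\}$. The map $z\mapsto z_{\mathcal I}$ is a bijection from $\ker\Phi$ to $\ker\Psi$, and

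$$\|z_A\|^2\le M\kappa^2\|z_{\mathcal I}\|^2\qquad(z\in\ker\Phi). \tag{9}$$

With $\bar\Sigma=\Psi\Gamma_{\mathcal I}\Psi^T$, define for $j\in\mathcal I$

$$h_j=\gamma_j\psi_j^T\bar\Sigma^{-1}\psi_j,\qquad p_j=\gamma_j(1-h_j),\qquad Y=\tfrac1n\log\det\bar\Sigma.$$

Then $\sum_jh_j=n$. Moreover, $p_j$ is given by the same maximum as $P_j$, with $\Psi$ in place of $\Phi$. So $P_j\le p_j$, and $p$ is monotone and homogeneous of degree one in $\gamma_{\mathcal I}$.

Let $\alpha$ and $\beta$ be the $(n-s+1)$-th and $(n+s+1)$-th largest entries of $\gamma_{\mathcal I}$. Both exist because $s<d$.

**Lemma 1.**

(a) $p_j\le X\alpha$ for $j\in\mathcal I$, and $P_j\le X^2\alpha$ for every $j$.

(b) $1/p_j\le1/\gamma_j+\kappa^2/\beta$.

(c) If $\alpha\ge X\beta$, then $s\ge1$, and the $h_j$ belonging to the $n+s$ largest entries sum to at least $n-2s$.

(d) $\frac12(\log\alpha+\log\min_{\mathcal I}\gamma_j)-\ell\le Y\le\ell+\log\max_{\mathcal I}\gamma_j$.

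(e) Some $g\in[1,X^4]^{\mathcal I}$ satisfies $p(g)=(d/m)\,g$.

Part (e) is a bounded version of the radial isotropic scaling of Barthe [10] and Forster [11]. We obtain it from the standard variational problem for that scaling.

*Proof.* Let $J\subseteq J'$ index the $n-s$ and the $n+s$ largest entries of $\gamma_{\mathcal I}$.

(a) If $\Psi z=0$ and $\sum_{\mathcal I}z_j^2/\gamma_j\le1$, then $\|z_{\mathcal I\setminus J}\|^2\le\alpha$. Hence $\|z_J\|^2\le M\kappa^2\alpha$. This bounds $p_j$, and (9) then bounds $P_j$.

(b) By the Sherman–Morrison formula,
$$1/p_j=1/\gamma_j+\psi_j^T(\bar\Sigma-\gamma_j\psi_j\psi_j^T)^{-1}\psi_j.$$
At least $n+s$ entries other than $\gamma_j$ are at least $\beta$. So the matrix being inverted is at least $(\beta/\kappa^2)I$.

(c) If $s=0$ then $\alpha=\beta$, so $s\ge1$. The matrix $S=\sum_{J'}\gamma_j\psi_j\psi_j^T$ has at least $n-s$ eigenvalues of size at least $\alpha/\kappa^2$, and $\bar\Sigma\preceq S+M\beta I$. Thus
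$$\sum_{J'}h_j\ge\operatorname{tr}\big[(S+M\beta I)^{-1}S\big]\ge(n-s)(1-M\kappa^2/X)\ge n-s-1\ge n-2s.$$

(d) All eigenvalues of $\bar\Sigma$ lie between $\min_{\mathcal I}\gamma_j/\kappa^2$ and $M\max_{\mathcal I}\gamma_j$. At least $n-s\ge n/2$ of them are at least $\alpha/\kappa^2$.

(e) Let $g$ minimize $\log\det\bar\Sigma-\frac nm\sum_{\mathcal I}\log\gamma_j$ over $[1,X^4]^{\mathcal I}$. At $g$, we have $h_j\ge n/m$ whenever $g_j<X^4$, and $h_j\le n/m$ whenever $g_j>1$. Unless both endpoints are attained, $\sum_jh_j=n$ forces $h_j=n/m$ for all $j$, as desired.

Suppose both are attained. An index with $g_j=X^4$ has $p_j\ge X^3$, so $\alpha\ge X^2$ by (a). An index with $g_j=1$ has $h_j\ge1/M$, so $\beta\le M\kappa^2\le X$ by (b). By (c), the $h_j$ of the $d-s$ indices outside $J'$ sum to at most $2s$. Each of these indices has $g_j\le\beta<X^4$, so $(d-s)n/m\le2s$. This gives $dn/m\le3s$, contradicting (4). ∎

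### 4.3 One round of iterations

If $r<D$, call $r+1$ the *pivot* and the larger indices the *tail*. If $r=D$, there is no pivot and all of $\mathcal I$ is the tail. Say that $\gamma$ is *balanced at* $(r,\tau)$ if

$$|\gamma_i/w_i^2-1|\le1/X\quad(i\in A),\qquad w_j^2\le\tau\le\gamma_j\le X^{13}\tau\quad(j\in\mathcal I). \tag{10}$$

The next lemma does not assume (5).

**Lemma 2.** Let $T\in\{1,15000\}$ and $T'=500T+7000$. Suppose that $\gamma$ is balanced at $(r,\tau)$, that $w_i^2\ge X^{T'}\tau$ on $A$, and that $w_j^2\le X^{-T'}\tau$ on the tail. Then, after between $1$ and $T'M\ell$ iterations, some $\tau'\in[X^{-T'}\tau,X^{-T}\tau]$ satisfies

$$\gamma_j\ge\tau'\quad(j\in\mathcal I),\qquad(\sqrt{\gamma_j}-|w_j|)^2\le X^{12}\tau'\quad(\text{all }j). \tag{11}$$

At all earlier iterations of this round, $\|\hat w-w\|_\infty^2\le X^{T'}\tau$.

*Proof.* Rescale $w$ and $\gamma$ so that $\tau=1$. Put

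$$\lambda=\log(m/d)\in[1/M,\log M],\qquad K=\lceil10(T+13)\ell/\lambda\rceil.$$

Then $K\ge140$, $\lambda K\ge140\ell$, $50\lambda K\le(T'-450)\ell$, and $50K\le T'M\ell\le X/10$.

With $g$ from Lemma 1(e), we track $Y$ together with

$$F=\min_{\mathcal I}\log\frac{\gamma_j}{g_j},\qquad U=\frac1m\sum_{\mathcal I}\log\gamma_j,\qquad V=x_{r+1}^2,\qquad G=V(1-Q_{r+1,r+1}).$$

If there is no pivot, set $V=G=0$. Subscripts on these quantities denote time. We always have $e^F\le\min_{\mathcal I}\gamma_j$ and $F\le U$, and $F\le Y+\ell$ by Lemma 1(d). Initially,

$$F_0\ge-4\ell,\qquad U_0\le13\ell,\qquad Y_0\le14\ell,\qquad V_0\le1.$$

Call a time $k\le50K$ *regular* if the first condition of (10) holds, $V_k\le k+2$, and $X^{20-T'}\le\gamma_j\le X^{T'-20}$ on $\mathcal I$. Time $0$ is regular.

*Step 1: estimates at a regular time.* Here $1+\|x\|^2\le X$, so (6) and Lemma 1(a) give

$$(\hat w_j-w_j)^2\le X^3\alpha,\qquad\Big(\sqrt{\gamma_j^+}-|w_j|\Big)^2\le X^3\alpha. \tag{12}$$

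By (9), every $z\in\ker\Phi$ satisfies

$$\sum_Az_i^2/\gamma_i\le X^{-18}\sum_{\mathcal I}z_j^2/\gamma_j. \tag{13}$$

Hence $\gamma_j^+\ge P_j\ge(1-X^{-18})p_j$ on $\mathcal I$. Monotonicity gives $p\ge e^{F-\lambda}g$. If $\beta\ge X^7e^F$, then Lemma 1(b) gives the stronger bound $p\ge e^Fg/(1+X^{-2})$. Therefore

$$F^+\ge F-\lambda-2X^{-2}\ \text{ always},\qquad F^+\ge F-2X^{-2}\ \text{ if }\beta\ge X^7e^F. \tag{14}$$

By (13), a unit vector in the range of $Q$ has norm at most $X^{-9}$ on $A$. Consequently $\|Qx_A\|+\|x_{\rm tail}\|\le X^{-8}$, where subvectors are padded with zeros. The pivot's contribution to $(I-Q)x$ has squared norm $G$, so

$$\sum_{\mathcal I}((I-Q)x)_j^2\le(\sqrt G+X^{-8})^2\le G+X^{-7}. \tag{15}$$

Suppose there is a pivot, and write $q=Q_{r+1,r+1}$. The pivot entry of $(I-Q)x$ differs from $x_{r+1}(1-q)$ by at most $\sqrt q\,X^{-8}$. Thus
$$R_{r+1}\ge(1-X^{-8})\big(V(1-q)^2+q\big).$$
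Cauchy–Schwarz gives $(1+Vq)\big(V(1-q)^2+q\big)\ge V$. Since $V^+=V/R_{r+1}$ and $Vq=V-G$, we obtain

$$V^+\le V+1-G+X^{-6}. \tag{16}$$

This is trivially true without a pivot.

Finally, apply (7) to $\Phi$ and to $\Psi$, using the rows of $Z$ in $\mathcal I$ for the latter. By (13) and the first condition of (10), $\log\det\Sigma-nY$ is within $1$ of a constant independent of time. The coordinates in $A$ alone give $\|(I-Q)x\|^2\ge r-1$. At time $0$ we have $\|(I-Q)x\|^2\le\|x\|^2\le r+2$. Therefore

$$Y_k\le Y_0+5+\frac{\mathcal L_k-\mathcal L_0}n\le15\ell+\frac{\mathcal L_k-\mathcal L_0}n. \tag{17}$$

*Step 2: all times up to $50K$ are regular.* Suppose that all times before $k\le50K$ are regular. Summing (14) and (16) gives

$$F_k\ge-5\ell-\lambda k\ge(445-T')\ell,\qquad V_k+\sum_{i<k}G_i\le k+2. \tag{18}$$

At time $k-1$, (8) and (17) give $Y\le15\ell$. Lemma 1(d) then yields
$$\log\alpha\le2Y+2\ell-F\le(T'-413)\ell.$$
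So the right sides of (12) are at most $X^{T'-410}$. Recall that $w_j^2\le1$ on $\mathcal I$ and $w_i^2\ge X^{T'}$ on $A$. Together with (18), this shows that time $k$ is regular. It also proves the asserted bound on $\hat w-w$.

*Step 3: the average log variance falls.* Let $K\le k\le50K$, and put $y=\min(3/2,3n/4)$. The average of $G+X^{-7}$ over times before $k$ is at most $y$. This follows from (18) when there is a pivot, since then $n\ge2$, and from $G=0$ otherwise. By $\operatorname{tr}Q=d$, (15) and Jensen's inequality,

$$U_k-U_0\le-k\log\frac m{d+y}.$$

If $\lambda\ge2$, the logarithm is at least $\lambda-\log(5/2)\ge\lambda/2$. If $\lambda\le2$, it is at least $n/(4m)=(1-e^{-\lambda})/4\ge\lambda/10$. In both cases,

$$F_k\le U_k\le13\ell-\lambda k/10\le-T\ell. \tag{19}$$

*Step 4: the variances regroup.* We claim that $\alpha\le X^8e^F$ at some time in $[K,50K)$. Suppose not. Then each such time has either $\beta\ge X^7e^F$ or $\alpha\ge X\beta$. Call the latter *gap times*, and let $K_g$ be their number. By (14),

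$$F_{50K}\ge-5\ell-\lambda(K+K_g). \tag{20}$$

Comparison with (19) gives $\lambda K_g\ge4\lambda K-18\ell$, so $K_g\ge3K$. In particular, gap times exist and $s\ge1$.

At a gap time, consider the indices of the $n$ largest entries of $\gamma_{\mathcal I}$. Since $Q_{jj}\le1-h_j$, Lemma 1(c) shows that their $Q_{jj}$ sum to at most $3s$. Keeping only these terms in (8), and using (15) and Jensen's inequality, gives

$$\frac{\mathcal L^+-\mathcal L}n\le1+\log\frac{3s+G+X^{-7}}n.$$

By (18), the average of $G+X^{-7}$ over the gap times is at most $(50K+2)/(3K)+X^{-7}<17$. By (4), $s/n\le e^{-2\lambda}/100$. The cost does not increase at other times, so another use of Jensen's inequality gives

$$\frac{\mathcal L_{50K}-\mathcal L_0}n\le K_g\Big(1+\log\frac{20s}n\Big)\le-2\lambda K_g.$$

Now (17) gives $F_{50K}\le16\ell-2\lambda K_g$. With (20), this yields $\lambda K_g\le21\ell+\lambda K$, contradicting $K_g\ge3K$. The claim follows.

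Let $k$ be the time it provides, and set $\tau'=e^{F_k}/X$. By (18) and (19), $\tau'$ lies in the required range. By (12) and (14), condition (11) holds at time $k+1$. ∎

### 4.4 Proof of Result 1

Let $T_1=7500$ and $T_2=500\cdot15000+7000$ be the two values of $T'$. Choose $C$ large enough that (5) implies $w_{i+1}^2\le X^{-T_1-T_2}w_i^2$ for $i\le D$.

Call an iterate a *checkpoint* $(r,\tau)$ if it is balanced at $(r,\tau)$ and $w_i^2\ge X^{T_1}\tau$ for $i\le r$. The initialization is a checkpoint $(0,B^2)$. Note that (11) gives $\gamma_j\le X^{13}\tau'$ when $w_j^2\le\tau'$. It also gives $|\gamma_j/w_j^2-1|\le1/X$ when $w_j^2\ge X^{T_1}\tau'$. From a checkpoint we proceed as follows.

- If $\tau\ge X^{T_1}w_{r+1}^2$, apply Lemma 2 with $T=1$. Then $w_{r+1}^2\le\tau'\le\tau/X$, and we reach a checkpoint $(r,\tau')$.
- If $\tau<X^{T_1}w_{r+1}^2$ and $r<D$, then (5) gives $w_i^2\ge X^{T_2}\tau$ on $A$ and $w_{r+2}^2\le X^{-T_2}\tau$. Apply Lemma 2 with $T=2T_1$. Then $w_{r+2}^2\le\tau'\le X^{-T_1}w_{r+1}^2$, and we reach a checkpoint $(r+1,\tau')$.
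- Otherwise, stop.

Each round takes at most $T_2M\ell$ iterations and divides $\tau$ by at least $X$.

(i) If $w_{D+1}=0$, the procedure never stops. Iteration $k$ belongs to a round that starts with $\tau\le B^2Xe^{-k/(T_2M)}$. Lemma 2 gives $\|\hat w^k-w\|_\infty^2\le X^{T_2}\tau$, which is the claim for $C$ large enough.

(ii) Let $\Phi v=t$ with $v\ne w$ and $\|v\|_0\le D$. As $\phi_1,\dots,\phi_D$ are independent, there is a first index $r+1\le D$ outside the support of $v$. Let $J$ consist of $r+1$ and the support of $v$ beyond $r$. If $D+1\le0.99N$, then $|J|\le D-r+1\le n-s$.

Projecting $\Phi v=\Phi w$ expresses $\sum_{j>r+1}w_j\psi_j$ as a combination of the columns of $\Psi_r$ in $J$, with coefficient $-w_{r+1}$ on $\psi_{r+1}$. Hence $|w_{r+1}|\le\kappa M|w_{r+2}|$, contradicting (5).

For general $D$, every column of $\Psi_D$ is nonzero, so no other atom lies in the span of $\phi_1,\dots,\phi_D$. The span of any other set of at most $D$ atoms therefore meets this span in a proper subspace.

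(iii) Every checkpoint has $\tau\ge w_{D+1}^2$. So the procedure stops within $2T_2M\log(B/|w_{D+1}|)$ iterations, at a checkpoint with $\tau<X^{T_1}w_{D+1}^2$. There, (6), (10) and Lemma 1(a) give $\|\hat w-w\|_\infty^2\le X^{16}\tau$. ∎

*Remark.* Rounds with $r=D$ do not use (5). Thus, for a URP dictionary, (3) converges to any representation with fewer than $N$ nonzeros when started at a checkpoint $(D,\tau)$ for that representation.

### 4.5 Proofs of Result 2 and the corollaries

We use the column-distance argument for smallest singular values. The gain from a rectangular shape is familiar from Rudelson and Vershynin [12].

Let $W$ be a $(q+s)\times q$ matrix with independent Gaussian entries of variance $\rho^2$ and arbitrary means. If $\sigma_{\min}(W)\le\epsilon$, some column lies within $\sqrt q\,\epsilon$ of the span of the others. Given the others, that column has $s+1$ independent Gaussian coordinates orthogonal to this span. Hence

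$$\Pr(\sigma_{\min}(W)\le\epsilon)\le q\,(\sqrt q\,\epsilon/\rho)^{s+1}. \tag{21}$$

Work first with the unnormalized dictionary, and condition on its first $r$ atoms. Then $\Psi_r$ has independent Gaussian entries of variance $\rho^2$. So (21) applies to its $n\times(n-s)$ submatrices and to the transposes of its $n\times(n+s)$ submatrices.

There are at most $2M^{2n}$ of these. Since $d/m\ge1/101$, (4) gives $n=O(s+1)$, so their number is $M^{O(s+1)}$. Take $\epsilon=\rho\eta M^{-c}$ for a large absolute $c$. A union bound over these submatrices, over $r$, and over the matrix $[\phi_1,\dots,\phi_D]$ gives failure probability at most $\eta/2$.

If $D\le0.99N$, then $r\le99n$. The at most $M^r$ choices of the first $r$ atoms contribute only another factor $M^{O(s+1)}$. Likewise, the exponent $N-D+1\ge N/100$ in (21) absorbs the choices of $[\phi_1,\dots,\phi_D]$. This gives the simultaneous statement.

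By Markov's inequality, all column norms are at most $1+M\sqrt{2/\eta}$ with probability at least $1-\eta/2$. Normalization reduces the singular values by at most this factor. This proves Result 2.

Corollary 1 follows by substituting into (5). For Corollary 2, the ordering of the weights is independent of $\Xi$, so Result 2 applies. The log magnitudes are uniform on an interval of length $2\log(1/a)$. A given pair therefore lies within $\log(1/\nu)$ of each other with probability at most $\log(1/\nu)/\log(1/a)$, and we sum over pairs. The exceptional subspaces in Result 1(ii) have probability zero. ∎

### 4.6 Proof of Result 3

Let $D=\|w\|_0$. For $|J|=N-1$, put $y_J(v)=\det[\Phi_J,v]$. Cramer's rule gives $|y_J(\phi_j)|\le\kappa_0|y_J(\phi_i)|$ for $i\notin J$. So among the numbers $w_iy_J(\phi_i)$, those after the first nonzero one have total magnitude at most $0.4/N$ times its magnitude. Since $(1-\epsilon)^2/(1+\epsilon^2)\ge1-2\epsilon$,

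$$y_J(t)^2\ge(1-0.8/N)\sum_iw_i^2\,y_J(\phi_i)^2. \tag{22}$$

In particular, $y_J(t)=0$ only if $J$ contains the support of $w$. With the URP, this proves uniqueness.

Write $E=t^T\Sigma^{-1}t$, $u_i=w_i^2\phi_i^T\Sigma^{-1}\phi_i$ and $v_i=w_i\phi_i^T\Sigma^{-1}t$. By Cauchy–Binet, the quadratic form $\Sigma^{-1}$ is a positive combination of the forms $y_J^2$. So (22) gives $\sum_iu_i\le E/(1-0.8/N)$. We also have $\sum_iv_i=E$ and $v_i^2\le u_iE$. Moreover $E^+\le\sum_j\hat w_j^2/\gamma_j^+\le M$, so all these quantities stay bounded.

Suppose $\mathcal L$ is bounded below along the iterates. Then (8) forces $R_j\to1$ for every $j$, and hence $E=N+\sum_j(R_j-1)\to N$. The increment of $\sum_iw_i^2/\gamma_i$ is

$$\sum_{i\le D}\frac{u_i-v_i^2}{R_i}\le\frac{N^2}{N-0.8}-\frac{N^2}D+o(1).$$

This is eventually below a negative constant, which is impossible for a positive sequence.

Therefore $\mathcal L\to-\infty$ and $\det\Sigma\to0$. By Cauchy–Binet and the URP, the $N$-th largest $\gamma_j$ tends to zero. Since $\hat w_j^2\le E\gamma_j$, the estimate tends to zero outside the set $J_k$ of the $N-1$ largest variances. Hence $y_{J_k}(t)\to0$. There are finitely many sets $J$, so $J_k$ eventually contains the support of $w$. The atoms in $J_k$ are independent, so $\hat w^k\to w$. ∎

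## 5 Conclusions

The equivalence condition of Wipf and Rao holds with a single scaling constant that is inverse polynomial in $M$ and $\kappa$, and the EM iteration then converges linearly from its first step. After a small random perturbation of any dictionary with $M\ge1.01N$, the constant depends only on $M$, the perturbation size and the failure probability, even with $N-1$ nonzero weights. The guarantee comes from the path the algorithm takes and persists when wrong attractors are present.

The exponent $C$ produced by our proof is very large, and we have not tried to optimize it. The first example of Section 3 shows only that the exponent of $\kappa$ must be at least one. Result 1 also requires the initial variance to dominate the squared weights. For smaller initial variances we have only Result 3, and whether $\kappa$ suffices there remains open.
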